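# A Short Proof of the Convex Hull Interpretation of SVMs with non Positive Definite Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Haasdonk showed that a support vector machine (SVM) with an arbitrary symmetric kernel can be understood as separating reduced convex hulls in a pseudo-Euclidean space. We give a shorter proof of the complete statement, covering stationary points, local optima and decision planes. After scaling, the convex hull problem is a hyperplane slice of the SVM dual. One projection onto this slice transfers stationarity, and one weighted average compares the decision functions. The proof needs no Lagrange multipliers, no case distinction over the coefficients and no embedding of the data.

**Keywords:** support vector machine, indefinite kernel, reduced convex hull, stationary point, feasible direction

## 1 Introduction

For conditionally positive definite (cpd) kernels, training an SVM amounts to finding closest points of two reduced convex hulls [1, 4, 11]. For other kernels the dual problem may be nonconvex, so that convex duality no longer applies. One can then modify the learning problem [9, 10], or keep it and compute a stationary point [8].

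The second practice was given a geometric meaning by Haasdonk [6], see also the journal version [7]. His main result, Proposition 4 of [6], relates the stationary points, local optima and decision planes of the SVM to those of convex hull (CH) classification. Its proof has two laborious steps. The passage from CH to SVM splits a feasible direction into elementary ones, which are checked by class and by active bound. The comparison of the planes goes through an embedding and an identity from the analysis of a primal problem. Our aim is to replace each of these steps by a few lines that use only the definitions.

Section 2 fixes the notation and Section 3 recalls CH-classification. In Section 4 we state the equivalence and relate our argument to earlier ones. Section 5 applies the same idea to the curvature condition in the statement, and Section 6 concludes. The proofs are given in the appendix and rely on no cited result.

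## 2 Notation

We mostly adopt the notation of [6]. The vector of ones and the unit vectors in $\mathbb R^n$ are $\mathbf 1$ and $\mathbf e_i$. Sums run from $1$ to $n$ unless indicated otherwise.

Consider a constrained maximization problem and a feasible point $\boldsymbol\alpha$. A vector $\mathbf v$ is a *feasible direction* if $\boldsymbol\alpha+\lambda\mathbf v$ is feasible for all sufficiently small $\lambda\ge0$. The point is *stationary* if the objective has nonpositive derivative along every feasible direction. As in [6], a stationary point is called a *local optimum* if the second derivative is nonpositive along every feasible direction in which the first derivative is zero.

### 2.1 SVM

Let $k:\mathcal X^2\to\mathbb R$ be symmetric and let $(x_i,y_i)\in\mathcal X\times\{\pm1\}$, $i=1,\dots,n$, be the training data. With $Q_{ij}:=y_iy_jk(x_i,x_j)$ and $C>0$, the problem (SVM-DU) is

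$$\max_{\boldsymbol\alpha}\ \mathbf 1^T\boldsymbol\alpha-\tfrac12\boldsymbol\alpha^T\mathbf Q\boldsymbol\alpha\qquad\text{s.t.}\quad 0\le\alpha_i\le C,\quad \mathbf y^T\boldsymbol\alpha=0.$$

A point $x_i$ with $\alpha_i>0$ is a *support vector* (SV). The point and its coefficient are *unbounded* if $0<\alpha_i<C$ and *upper bounded* if $\alpha_i=C$. The decision function is

$$f(x)=\sum_i\alpha_iy_ik(x_i,x)+b,\tag{1}$$

with $b$ chosen so that $|f|$ is the same on all unbounded SVs. If this rule does not determine $b$, any value may be taken below. The kernel induces the possibly negative *squared distance*

$$d^2(x,x'):=k(x,x)-2k(x,x')+k(x',x').\tag{2}$$

### 2.2 Pseudo-Euclidean Spaces

The space $\mathbb R^{(p,q)}$ is $\mathbb R^{p+q}$ with the bilinear form $\mathbf z^T\mathbf M\mathbf z'$ and the squared norm $\|\mathbf z\|^2:=\mathbf z^T\mathbf M\mathbf z$. Here $\mathbf M$ is diagonal with $p$ entries $+1$ and $q$ entries $-1$, cf. [5]. Diagonalizing the kernel matrix of a finite subset of $\mathcal X$ gives an *isometric embedding* $\Phi$ of that subset into such a space, i.e. $d^2(x,x')=\|\Phi(x)-\Phi(x')\|^2$. We need these spaces only to explain the geometric terms.

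## 3 Separation of Convex Hulls

For $\mu>0$, the problem (CH-DU) is

$$\max_{\bar{\boldsymbol\alpha}}\ \tfrac12\sum_{i,j}\bar\alpha_i\bar\alpha_jy_iy_jd^2(x_i,x_j)\qquad\text{s.t.}\quad 0\le\bar\alpha_i\le\mu,\quad \mathbf y^T\bar{\boldsymbol\alpha}=0,\quad\mathbf 1^T\bar{\boldsymbol\alpha}=2.$$

Its decision function is

$$\bar f(x)=-\sum_i\bar\alpha_iy_id^2(x_i,x)+\bar b,\qquad \bar b:=\tfrac12\sum_{i,j}\bar\alpha_i\bar\alpha_jy_id^2(x_i,x_j).\tag{3}$$

These formulas have the following meaning [6]. The points $\mathbf z^\pm:=\sum_{i:y_i=\pm1}\bar\alpha_i\Phi(x_i)$ range over the *reduced convex hulls* of the two classes, that is, the convex combinations with weights at most $\mu$. The objective equals $-\|\mathbf z^+-\mathbf z^-\|^2$, and $\bar f(x)=\|\Phi(x)-\mathbf z^-\|^2-\|\Phi(x)-\mathbf z^+\|^2$.

In particular $\bar f$ is an affine function of $\Phi(x)$ with normal vector $\mathbf z^+-\mathbf z^-$. A function obtained from $\bar f$ by positive scaling and adding a constant therefore has a *parallel* decision plane. If the constant is zero, the planes and the decision regions are *identical*.

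## 4 Equivalence of SVM and CH-Classification

The following is Proposition 4 of [6], with the relation between the decision functions made explicit in (4).

**Proposition 1 (Equivalence of SVM and CH).** *Let $k$ be any symmetric function and let $d^2$ be given by (2).*

*i) Let $\boldsymbol\alpha\ne\mathbf 0$ be stationary for (SVM-DU) and put $\rho:=2/\mathbf 1^T\boldsymbol\alpha$. Then $\bar{\boldsymbol\alpha}:=\rho\boldsymbol\alpha$ is stationary for (CH-DU) with $\mu:=\rho C$. If $\boldsymbol\alpha$ is a local optimum, so is $\bar{\boldsymbol\alpha}$.*

*ii) Let $\bar{\boldsymbol\alpha}$ be stationary for (CH-DU). Suppose that there are indices $l,m$ with $y_l=+1$, $y_m=-1$, $0<\bar\alpha_l,\bar\alpha_m<\mu$ and $\rho:=\frac12\bar{\boldsymbol\alpha}^T\mathbf Q(\mathbf e_l+\mathbf e_m)>0$. Then $\boldsymbol\alpha:=\bar{\boldsymbol\alpha}/\rho$ is stationary for (SVM-DU) with $C:=\mu/\rho$. If $\bar{\boldsymbol\alpha}$ is a local optimum, so is $\boldsymbol\alpha$, provided that $\mathbf v^T\mathbf Q\mathbf v\ge0$ for all feasible directions $\mathbf v$ of (SVM-DU) at $\boldsymbol\alpha$ with $(\mathbf 1-\mathbf Q\boldsymbol\alpha)^T\mathbf v=0$.*

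*iii) In either case the decision planes of (1) and (3) are parallel. More precisely, for all $x\in\mathcal X$,*

$$\bar f(x)=2\rho\Big(f(x)-\tfrac12\sum_j\bar\alpha_jf(x_j)\Big).\tag{4}$$

*If no coefficient is upper bounded, then $\bar f=2\rho f$ and the planes are identical.*

The proof starts from the fact that (CH-DU) is, up to scaling, the restriction of (SVM-DU) to a slice $\mathbf 1^T\boldsymbol\alpha=\text{const}$. This is not new. It underlies the comparison of $C$-SVM and $\nu$-SVM by Chang and Lin [3], and reduced hulls are treated as slices by Bern and Eppstein [2]. Part i) and the last sentence of ii) follow essentially as in [6]. The simplification concerns the two remaining steps.

For stationarity in ii), the proof in [6] writes a feasible direction as three sums of elementary directions. Two of these sums require a distinction between zero, unbounded and upper bounded coefficients. The third consists of multiples of $\mathbf e_l+\mathbf e_m$. We keep only this vector and project along it onto the slice. The projection preserves both the feasibility of a direction and the derivative along it, so no decomposition is needed.

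The other established route compares the Karush–Kuhn–Tucker conditions of the two problems, as is done for convex problems in [3]. These conditions also describe stationary points for indefinite kernels [8]. This route needs the existence of multipliers, hence Farkas' lemma or a substitute, and then their identification with $\rho$. The local optima and the offset $\bar b$ must still be treated afterwards. In our proof the single line (8) replaces the whole multiplier argument.

For iii), the proof in [6] compares the values of the CH-classifier at $\mathbf z^\pm$ with its values at the embedded SVs. We observe instead that $\bar b$ is exactly the offset which gives $\bar f$ weighted mean zero on the training data. This yields (4) whether or not coefficients are upper bounded. In the Euclidean case the shift between the two planes was described by Crisp and Burges [4].

## 5 The Curvature Condition

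This section is not needed for Proposition 1. Projecting along $\boldsymbol\alpha$ instead of $\mathbf e_l+\mathbf e_m$ shows that the condition on $\mathbf Q$ in ii) is superfluous in the hard margin case.

**Lemma 2 (Local Optima without Bounded Coefficients).** *Let $\boldsymbol\alpha,\bar{\boldsymbol\alpha}$ be as in Proposition 1 i) or ii), with no coefficient upper bounded. Then $\boldsymbol\alpha$ is a local optimum if and only if $\bar{\boldsymbol\alpha}$ is.*

In general the condition cannot be dropped. Let $k$ be the bilinear form of $\mathbb R^{(1,1)}$. Take $\mathbf x_1=(1,2)^T$, $\mathbf x_2=(0,-1)^T$ with label $+1$, and $\mathbf x_3=-\mathbf x_1$, $\mathbf x_4=-\mathbf x_2$ with label $-1$. For $\mu=\frac23$ and $\bar{\boldsymbol\alpha}=\frac13(1,2,1,2)^T$ we get $\mathbf Q\bar{\boldsymbol\alpha}=\frac23(1,0,1,0)^T$, hence $\rho=\frac23$, $C=1$ and $\boldsymbol\alpha=(\frac12,1,\frac12,1)^T$.

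Feasible directions satisfy $v_2,v_4\le0$, and the derivative of the SVM objective is $v_2+v_4$. So $\boldsymbol\alpha$ is stationary, and the feasible directions with zero derivative are the multiples of $\mathbf v=\mathbf e_1+\mathbf e_3$. No nonzero multiple stays in the slice, so $\bar{\boldsymbol\alpha}$ is a local optimum. But $\mathbf v^T\mathbf Q\mathbf v=-12$, so $\boldsymbol\alpha$ is not.

## 6 Conclusion

We have proven Haasdonk's equivalence of SVM and CH-classification, under its original assumptions, by a restriction to a slice, a projection and an average. The argument also gives the exact shift between the two decision functions. Without upper bounded coefficients, it shows that the correspondence preserves local optima in both directions for every symmetric kernel.

## A Proofs

*Proof of Proposition 1 (Equivalence of SVM and CH).* In both i) and ii) we have $\bar{\boldsymbol\alpha}=\rho\boldsymbol\alpha$ and $\mu=\rho C$ with $\rho>0$. Multiplication by $\rho$ maps the feasible points of (SVM-DU) with coordinate sum $2/\rho$ onto the feasible points of (CH-DU). So both points are feasible. If $T$ denotes the set of feasible directions at $\boldsymbol\alpha$, then those at $\bar{\boldsymbol\alpha}$ form the set

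$$T_0:=\{\mathbf v\in T:\ \mathbf 1^T\mathbf v=0\}.$$

The SVM objective has derivative $D(\mathbf v):=(\mathbf 1-\mathbf Q\boldsymbol\alpha)^T\mathbf v$ and second derivative $-\mathbf v^T\mathbf Q\mathbf v$ along $\mathbf v$. Thus $\boldsymbol\alpha$ is stationary if and only if (5) holds for all $\mathbf v\in T$, and a local optimum if and only if (6) holds there as well:

$$D(\mathbf v)\le0,\tag{5}$$

$$D(\mathbf v)=0\ \Longrightarrow\ \mathbf v^T\mathbf Q\mathbf v\ge0.\tag{6}$$

For any $\mathbf a$ with $\mathbf y^T\mathbf a=0$, inserting (2) gives

$$-\sum_ia_iy_id^2(x_i,x)=2\sum_ia_iy_ik(x_i,x)-\sum_ia_iy_ik(x_i,x_i),\tag{7}$$

where the last sum does not depend on $x$. Setting $x=x_j$, multiplying by $a_jy_j$ and summing over $j$ shows that the CH objective at $\mathbf a$ is $-\mathbf a^T\mathbf Q\mathbf a$. Its derivatives at $\bar{\boldsymbol\alpha}$ along $\mathbf v\in T_0$ are therefore $-2\rho\boldsymbol\alpha^T\mathbf Q\mathbf v=2\rho D(\mathbf v)$ and $-2\mathbf v^T\mathbf Q\mathbf v$. Hence *the conditions for $\bar{\boldsymbol\alpha}$ are again (5) and (6), with $T_0$ in place of $T$.*

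i) Both claims follow from $T_0\subseteq T$.

ii) The vector $\mathbf u:=\frac12(\mathbf e_l+\mathbf e_m)$ satisfies $\mathbf y^T\mathbf u=0$ and $\mathbf 1^T\mathbf u=1$, and $D(\mathbf u)=0$ by the definition of $\rho$. Let $\mathbf v\in T$. Subtracting a multiple of $\mathbf u$ preserves $\mathbf y^T\mathbf v=0$ and changes only the coordinates $l,m$, where no bound is active. So $\mathbf v-(\mathbf 1^T\mathbf v)\mathbf u\in T_0$, and stationarity of $\bar{\boldsymbol\alpha}$ gives

$$D(\mathbf v)=D\big(\mathbf v-(\mathbf 1^T\mathbf v)\mathbf u\big)\le0.\tag{8}$$

Thus $\boldsymbol\alpha$ is stationary. The additional assumption on $\mathbf Q$ is (6) on $T$, so it makes $\boldsymbol\alpha$ a local optimum.

iii) By (7) with $\mathbf a=\bar{\boldsymbol\alpha}$, we have $\bar f=2\rho(f-c)$ for some constant $c$. By (3) and $\sum_j\bar\alpha_j=2$,

$$\sum_j\bar\alpha_j\bar f(x_j)=-2\bar b+2\bar b=0.$$

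Hence $c=\frac12\sum_j\bar\alpha_jf(x_j)$, which is (4).

Now let no coefficient be upper bounded. Each class contains an SV, since its coefficients $\bar\alpha_j$ sum to $1$. For any SVs $x_r,x_s$ with $y_r=+1$, $y_s=-1$, both directions $\pm(\mathbf e_r+\mathbf e_s)$ lie in $T$. With $(\mathbf Q\boldsymbol\alpha)_j=y_j(f(x_j)-b)$, condition (5) yields

$$0=D(\mathbf e_r+\mathbf e_s)=2-f(x_r)+f(x_s).$$

The rule $|f(x_r)|=|f(x_s)|$ for $b$ therefore means $f(x_r)=1$ and $f(x_s)=-1$. So $f(x_j)=y_j$ on all SVs, and $c=\frac12\mathbf y^T\bar{\boldsymbol\alpha}=0$. □

*Proof of Lemma 2 (Local Optima without Bounded Coefficients).* One implication is Proposition 1 i). For the other, let $\bar{\boldsymbol\alpha}$ be a local optimum. All nonzero coefficients are unbounded, so $\pm\boldsymbol\alpha\in T$. This gives $D(\boldsymbol\alpha)=0$, that is, $\boldsymbol\alpha^T\mathbf Q\boldsymbol\alpha=\mathbf 1^T\boldsymbol\alpha>0$.

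Let $\mathbf v\in T$ with $D(\mathbf v)=0$. Put $t:=\mathbf 1^T\mathbf v/\mathbf 1^T\boldsymbol\alpha$ and $\mathbf v_0:=\mathbf v-t\boldsymbol\alpha$. Then $\mathbf y^T\mathbf v_0=\mathbf 1^T\mathbf v_0=0$, and only coordinates without an active bound were changed, so $\mathbf v_0\in T_0$. Moreover $D(\mathbf v_0)=0$. This implies $\boldsymbol\alpha^T\mathbf Q\mathbf v_0=0$ and, by (6) on $T_0$, also $\mathbf v_0^T\mathbf Q\mathbf v_0\ge0$. Therefore

$$\mathbf v^T\mathbf Q\mathbf v=\mathbf v_0^T\mathbf Q\mathbf v_0+t^2\,\mathbf 1^T\boldsymbol\alpha\ge0,$$

which is (6) on $T$. □
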